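# Robust discriminant analysis for multiple groups in high dimensions: error rates and breakdown points

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrimination between a fixed number of normal groups with unknown centers and an unknown common covariance matrix. An adversary who has seen the training sample may replace a fraction $\varepsilon<1/2$ of each group. The dimension $p$ and the sample size $n$ satisfy $p/n\to\gamma<1$, and the centers are at Mahalanobis distance at least $\Delta\ge1$ from each other.

We show that the limiting minimax error rate has three regimes. For $\gamma<1-2\varepsilon$ it is exponentially small in $\Delta^2$. For $1-2\varepsilon<\gamma<(1-\varepsilon)^2$ it is of exact order $1/\Delta$. For $\gamma>(1-\varepsilon)^2$ no rule improves on guessing the largest group, at any fixed $\Delta$. Linear rules, and hence all robust plug-in versions of Fisher's method, already fail in the second regime: their worst-case error rate stays away from zero however far apart the groups are. The breakdown point of the classification problem is thus $\min(1/2,1-\sqrt\gamma)$, against $(1-\gamma)/2$ for linear rules. If the outliers are independent of the clean data, it becomes $\min(1/2,1-\gamma)$.

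The rates in the first two regimes are attained by an affine invariant rule that searches over subsamples and takes exponential time. On clean data this rule equals Fisher's classical rule, except on an event of exponentially small probability.

**Keywords:** Breakdown point, Discriminant analysis, Error rate, Fisher rule, High dimensions, List decoding, Minimax risk, Robustness.

## 1 Introduction

A discriminant rule is built from a training sample of $n$ observations on $p$ variables, each carrying one of $g$ group labels. Fisher's rule assigns a new point $x$ to the group $j$ that minimises

$$
(x-T_j)^tW^{-1}(x-T_j)-2\log n_j. \tag{1.1}
$$

Here $n_j$ and $T_j$ are the size and the average of group $j$, and $W$ is the pooled covariance matrix. A few outliers can ruin these estimates. The usual remedy is to insert high breakdown estimators in (1.1), as in Hawkins and McLachlan (1997), He and Fung (2000), Croux and Dehon (2001) and Hubert and Van Driessen (2004). Cellwise outliers are treated by Centofanti et al (2026).

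Croux, Filzmoser and Joossens (2005, 2008) judged such procedures by their *error rate*, rather than by the behaviour of the estimators. They obtained the second order influence function of the error rate, and classification efficiencies in the sense of Efron (1975). Their analysis concerns infinitesimal contamination in fixed dimension, and they note that the robust estimators need larger samples as the dimension grows. We ask the corresponding global question. How many outliers can *any* discriminant rule withstand when $p$ is comparable to $n$, and does the plug-in approach reach that limit?

Classical theory suggests an answer. The breakdown point of an affine equivariant scatter estimator, at a sample in general position, is at most $\lfloor(n-p+1)/2\rfloor/n$ (Davies 1987). This tends to $(1-\gamma)/2$ when $p/n\to\gamma$. The bound does not apply to estimators that give up equivariance, however, and it says nothing about error rates.

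Other lines of work do not locate the limit either. For clean data, the error of Fisher's rule with $p/n\to\gamma$ is well understood (Raudys and Young 2004), and there are risk bounds under sparsity or low rank (Cai and Zhang 2019; Bing, Li and Wegkamp 2024). For contaminated data, optimal estimation rates are known when $\varepsilon$ and $p/n$ are sufficiently small (Chen, Gao and Ren 2018; Diakonikolas and Kane 2023). We are not aware of an earlier sharp threshold for the error rate.

We obtain three results.

1. The value $(1-\gamma)/2$ is the exact limit for linear rules, equivariant or not.
2. It is not the limit for classification. A nonlinear rule works up to $\min(1/2,1-\sqrt\gamma)$, and no rule works when $1-\sqrt\gamma<\varepsilon<1/2$. Between the two limits the minimax error is of order $1/\Delta$ in the separation $\Delta$ of the groups.
3. The limit rises to $\min(1/2,1-\gamma)$ when the outliers do not depend on the clean data.

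In particular, four observations per variable suffice for well separated groups under any contamination level below one half. For linear rules the required number tends to infinity as the level approaches one half.

The expressions $(1-\gamma)/2$, $1-\sqrt\gamma$ and $1-\gamma$ are familiar in coding theory. They are the unique decoding radius, the Johnson radius and the capacity bound for large-alphabet codes of rate $\gamma$ (Johnson 1962; Guruswami and Sudan 1999). The link between gross errors and decoding is central in Candès and Tao (2005).

Our upper bound borrows from list-decodable statistics (Charikar, Steinhardt and Valiant 2017; Ivkov and Kothari 2022). The use of a maximal family of well behaved subsamples with small overlaps appears in Steinhardt, Charikar and Valiant (2018) and in Karmalkar, Klivans and Kothari (2019). There, lists are needed because the outliers form a majority. Here they are needed because of the dimension, and the point to be classified is itself used to choose from the list.

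Our lower bound plants many hidden directions in one sample. Distributions with one hidden direction are a standard tool (Diakonikolas, Kane and Stewart 2017). We combine them with the coupling inequality of Marton (1986); concentration of measure was used for attacks on training data by Mahloujifar, Diochnos and Mahmoody (2019). A gap between data-dependent and independent outliers was found in mean testing by Canonne et al (2023).

Section 2 defines the minimax error rate and states the main theorems. Section 3 describes the new rule, and Section 4 the contamination behind the lower bounds. Section 5 treats independent outliers and compares breakdown points. Section 6 concludes. Proofs are in the Appendix.

## 2 Error Rate

Fix $g\ge2$ and prior probabilities $\pi_1\ge\dots\ge\pi_g>0$. The training labels $y_1,\dots,y_n$ are fixed. Write $I_j=\{i:y_i=j\}$ and $n_j=|I_j|$. All limits are taken with

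$$
n\to\infty,\qquad n_j/n\to\pi_j,\qquad p/n\to\gamma\in[0,1).
$$

For $\Delta\ge1$, let $\mathcal M(\Delta)$ be the set of models $H$ satisfying the following condition.

**(M)** Group $j$ has distribution $N_p(\mu_j,\Sigma)$, with $\Sigma$ non-singular, and $(\mu_j-\mu_l)^t\Sigma^{-1}(\mu_j-\mu_l)\ge\Delta^2$ for all $j\ne l$.

The centers need not be collinear, and $\Sigma$ is otherwise unrestricted. The *clean sample* consists of independent $X_i\sim N_p(\mu_{y_i},\Sigma)$. For a fixed $\varepsilon\in(0,1/2)$, the observed sample $Z=(Z_1,\dots,Z_n)$ arises by replacement, as in Donoho and Huber (1983).

**(R)** In each group $j$, we have $Z_i\neq X_i$ for at most $\varepsilon n_j$ indices. The replacements may be random, and may depend on $H$ and on the clean sample.

The observation to classify, $(X,Y)$, is uncontaminated and independent of the training data. A classifier $\psi:\mathbb R^p\to\{1,\dots,g\}$ has error rate

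$$
\mathrm{ER}(\psi,H)=\sum_{j=1}^g\pi_j\,P_H(\psi(X)\ne j\mid Y=j).
$$

A *rule* turns $Z$ into a classifier $\psi_Z$, possibly using randomisation. The minimax error rate is

$$
R_n(\Delta)=\inf_{\text{rules}}\ \sup_{H\in\mathcal M(\Delta)}\ \sup_{\textbf{(R)}}\ E\,[\mathrm{ER}(\psi_Z,H)]. \tag{2.1}
$$

Always choosing the first group gives $R_n(\Delta)\le1-\pi_1$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Theorem 1** *Under* **(M)** *and* **(R)** *there are constants $c,C>0$, depending only on $\gamma$, $\varepsilon$ and the priors, such that the following holds.*

*(i) If $\gamma<1-2\varepsilon$, then for every $\Delta\ge1$,*

$$
2\pi_2\Phi(-\Delta/2)\le\liminf_n R_n(\Delta)\le\limsup_n R_n(\Delta)\le Ce^{-c\Delta^2}.
$$

*(ii) If $1-2\varepsilon<\gamma<(1-\varepsilon)^2$, then for every $\Delta\ge1$,*

$$
c/\Delta\le\liminf_n R_n(\Delta)\le\limsup_n R_n(\Delta)\le C/\Delta.
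$$

*(iii) If $\gamma>(1-\varepsilon)^2$, then $R_n(\Delta_n)\to1-\pi_1$ whenever $1\le\Delta_n=o(n^{1/4})$.*

Call a rule *linear* if each $\psi_Z$ chooses the largest of $g$ affine functions of $x$, with ties going to the smallest label. The coefficients may depend on $Z$ in any way. This covers (1.1) with arbitrary estimators of the centers, the common scatter and the priors, including regularised ones. It also covers Fisher's method with a reduced number of discriminant functions, and logistic discrimination. Let $R_n^{\rm lin}(\Delta)$ be (2.1) with the infimum restricted to linear rules.

**Theorem 2** *Assume* **(M)** *and* **(R)**. *If $\gamma<1-2\varepsilon$, the bounds of Theorem 1(i) hold for $R_n^{\rm lin}$. If $\gamma>1-2\varepsilon$, then for every sequence $\Delta_n\ge1$,*

$$
\liminf_n R_n^{\rm lin}(\Delta_n)\ge\pi_2/2 .
$$

As an example, take two equally likely groups, $n=4p$ and $\varepsilon=0.4$. Every linear rule has a limiting worst-case error of at least 25%, whatever the separation. The rule of the next section has limiting worst-case error at most $C/\Delta$.

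## 3 A Rule Based on a List of Subsamples

For $S\subset\{1,\dots,n\}$, let $T_j(S)$ be the average of the $Z_i$ with $i\in S\cap I_j$, and put

$$
W(S)=\frac1n\sum_{j=1}^g\ \sum_{i\in S\cap I_j}(Z_i-T_j(S))(Z_i-T_j(S))^t .
$$

If $U\subset S$, then $W(U)\preceq W(S)$ in the order of positive semidefinite matrices. *Fisher's rule based on $S$* is (1.1) with $T_j(S)$ and $W(S)$.

Choose $\beta$ with $\gamma<\beta<(1-\varepsilon)^2$, and a small $\rho>0$. We call $S$ *stable* if

- $|S\cap I_j|\ge(1-\varepsilon)n_j$ for every $j$,
- $W(S)$ is non-singular, and
- $W(U)\succeq\rho\,W(S)$ for every $U\subset S$ with $|U|\ge\beta n$.

Form a list $\mathcal L$ as follows. Start with a stable set of largest size. Then add, for as long as possible, a stable set that has fewer than $\beta n$ indices in common with each set already listed. All choices follow a fixed ordering of the subsets.

The list is short, and with high probability one of its members gives a good fit. The training data may not reveal which one. We therefore let the new observation decide. For $j\ne l$ define

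$$
D_{jl}(S)=\{(T_j-T_l)^tW^{-1}(T_j-T_l)\}^{1/2},\qquad v_{jl}(S)=\frac{W^{-1}(T_j-T_l)}{D_{jl}(S)}, \tag{3.1}
$$

with all estimates computed from $S$. Put

$$
q_{jl}(x;S)=\frac{1+|v_{jl}(S)^t(x-T_j(S))|}{D_{jl}(S)}, \tag{3.2}
$$

and $q_{jl}=\infty$ if $D_{jl}=0$. A small value of $q_{jl}$ says that, along a direction separating groups $j$ and $l$, the point $x$ lies very close to group $j$. This is evidence against group $l$, and it remains valid evidence when $S$ contains outliers. We select the group with the least evidence against it:

$$
\psi_Z(x)=\arg\max_{l}\ \min_{S\in\mathcal L}\ \min_{j\ne l}\ q_{jl}(x;S). \tag{3.3}
$$

The *list rule* uses (3.3) if $|\mathcal L|\ge2$. If $|\mathcal L|=1$, it uses Fisher's rule based on the listed set. If the list is empty, it chooses group 1. The rule is affine invariant and does not use $\Delta$.

**Proposition 1** *Assume* **(M)** *and* **(R)**, *and let $\gamma<\beta<(1-\varepsilon)^2$. Then*

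$$
|\mathcal L|\le\frac1{(1-\varepsilon)^2-\beta},
$$

*and $|\mathcal L|\le1$ if $\beta\le1-2\varepsilon$. Moreover, there are $\rho,c,C>0$, depending only on $\gamma,\beta,\varepsilon$ and the priors, with the following property. For all large $n$, all $\Delta\ge1$ and all $H\in\mathcal M(\Delta)$, the clean sample lies with probability at least $1-2e^{-n/2}$ in an event on which:*

*(a) for every allowed replacement, the list rule has error rate at most $C/\Delta$;*

*(b) its error rate is at most $Ce^{-c\Delta^2}$ whenever $|\mathcal L|=1$;*

*(c) if nothing is replaced, it equals Fisher's rule based on the full sample.*

By (c), the expected error rates of the list rule and the classical rule differ by at most $2e^{-n/2}$ at the model. For fixed $p$, asymptotic classification efficiencies compare losses of order $1/n$. In that sense the list rule loses no efficiency.

Two variations follow from the same proof.

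First, suppose that the adversary may change any $\varepsilon n$ observations, labels included, where $\varepsilon<\pi_g/2$. Replace the first requirement for stability by $|S|\ge(1-\varepsilon)n$. Each such set contains at least $n_j-2\varepsilon n$ untouched observations of group $j$. The proof uses the first requirement only through these two size bounds. This adversary is stronger than that of **(R)**, so Theorems 1 and 2 hold for it as well.

Second, if $\gamma<1-\varepsilon$, one may use (3.3) with all sets that meet the first two requirements. Lemmas 1–3 of the Appendix then bound the expected error rate by $C2^n/\Delta+2e^{-n/2}$. Hence Theorem 1(iii) needs some restriction on the growth of $\Delta_n$.

## 4 Lower Bounds

For a unit vector $u$ and $0<\sigma\le1/(g\Delta)$, let $H_u$ be the model with

$$
\mu_j=j\sigma\Delta\,u,\qquad\Sigma=I_p-(1-\sigma^2)uu^t. \tag{4.1}
$$

Its centers are collinear, with Mahalanobis distances $|j-l|\Delta$, so $H_u\in\mathcal M(\Delta)$. The groups are thin parallel layers perpendicular to $u$.

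The next result constructs one sample that has $L$ equally good explanations, with mutually orthogonal directions $u$. In explanation $k$, almost all observations in a prescribed set $S_k$ are clean. The essential condition is that any two of these sets share fewer than $p$ observations.

**Proposition 2** *Let $\tau>0$ and $L\ge2$. Let $S_1,\dots,S_L$ be sets of indices such that, for all $j$ and all $k\ne k'$,*

$$
|I_j\setminus S_k|\le\varepsilon n_j-\tau n,\qquad|S_k\cap S_{k'}|\le p-L-2-\tau n. \tag{4.2}
$$

*Then there are, on one probability space, a sample $Z$, orthonormal vectors $u_1,\dots,u_L$ and samples $X^{(1)},\dots,X^{(L)}$ with two properties.*

*(a) Given $u_k$, the sample $X^{(k)}$ is a clean sample from $H_{u_k}$.*

*(b) The event $G_k$ that $Z$ and $X^{(k)}$ differ in at most $\varepsilon n_j$ observations of each group $j$ has probability at least $1-\delta$, where*

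$$
\delta=2L\tau^{-3/2}\{n^{-1/2}+(g\sigma\Delta)^2\}. \tag{4.3}
$$

This explains both thresholds. Two sets of relative size $1-\varepsilon$ can overlap in a fraction as small as $1-2\varepsilon$. For $\gamma>1-2\varepsilon$ there are thus two explanations. No linear classifier suits both. A nonlinear classifier is forced to err only where the two systems of layers cross, and this region has probability of order $1/\Delta$ when $\sigma\Delta$ is a small constant.

Independent random sets of relative size $1-\varepsilon$ overlap in a fraction close to $(1-\varepsilon)^2$. For $\gamma>(1-\varepsilon)^2$ the number of explanations can therefore grow with $n$. Averaged over them, every group is close to $N_p(0,I_p)$, and the new observation carries almost no information on its label.

These effects do not require condition numbers that grow with $n$. For fixed $\Delta$, the lower bounds in Theorems 1(iii) and 2 are approached arbitrarily closely with $\sigma$ fixed and small; for Theorem 1(iii), take $L=\lceil\sigma^{-3/2}\rceil$ in (A.6) below. The lower bound in Theorem 1(ii) uses a condition number of order $\Delta^2$.

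## 5 Independent Outliers and Breakdown Points

Influence functions refer to mixture contamination, in which the outliers do not depend on the clean observations. The version with a fixed budget is the following.

**(I)** In each group $j$, at most $\varepsilon n_j$ observations are replaced. Their positions and new values may depend on $H$, but are independent of the clean sample.

Let $R_n^{\rm ind}(\Delta)$ be (2.1) with **(I)** in place of **(R)**.

**Theorem 3** *Assume* **(M)** *and* **(I)**. *If $\gamma<1-\varepsilon$, the bounds of Theorem 1(i) hold for $R_n^{\rm ind}$, with constants depending only on $\gamma,\varepsilon$ and the priors. The upper bound is attained by a linear rule. If $\gamma>1-\varepsilon$, then $R_n^{\rm ind}(\Delta)=1-\pi_1$ for all large $n$ and all $\Delta\ge1$.*

The rule in this theorem is Fisher's rule based on a subsample, which is selected with the help of a small validation set. There is no regime of order $1/\Delta$.

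Define the *classification breakdown point* as the supremum of those $\varepsilon\in(0,1/2)$ for which

$$
\lim_{\Delta\to\infty}\ \limsup_{n}R_n(\Delta)=0,
$$

and likewise for $R_n^{\rm lin}$ and $R_n^{\rm ind}$. Below this level, any desired error rate is attainable at a separation that does not grow with the dimension. Theorems 1–3 give its value.

**Corollary 1** *Under* **(M)**, *with $p/n\to\gamma\in[0,1)$, the classification breakdown point is*

- *$(1-\gamma)/2$ for linear rules under* **(R)**;
- *$\min(1/2,\,1-\sqrt\gamma)$ for arbitrary rules under* **(R)**;
- *$\min(1/2,\,1-\gamma)$ for linear or arbitrary rules under* **(I)**.

Table 1 expresses the same thresholds as sample sizes.

Table 1: Critical number $n/p$ of observations per variable.

| $\varepsilon$ | Linear rules, **(R)**: $(1-2\varepsilon)^{-1}$ | All rules, **(R)**: $(1-\varepsilon)^{-2}$ | All rules, **(I)**: $(1-\varepsilon)^{-1}$ |
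|---|---|---|---|
| 0.10 | 1.25 | 1.23 | 1.11 |
| 0.25 | 2.00 | 1.78 | 1.33 |
| 0.40 | 5.00 | 2.78 | 1.67 |
| 0.45 | 10.00 | 3.31 | 1.82 |
| 0.49 | 50.00 | 3.84 | 1.96 |

## 6 Conclusions

For normal groups with a common unknown covariance matrix, robust classification in high dimensions does not reduce to inserting robust estimates in Fisher's rule. Under replacement contamination, every linear rule is limited by the bound $(1-\gamma)/2$ known from scatter estimation. Keeping several fits, and letting the new observation choose among them, extends the range to $\min(1/2,1-\sqrt\gamma)$. This is best possible. In the added range the minimax error decreases only as $1/\Delta$.

Several questions remain. The boundary cases, such as $\gamma=1-2\varepsilon$ and $\gamma=(1-\varepsilon)^2$, are not covered. Our constants are not optimised and deteriorate near the thresholds, so the upper bounds are informative only for well separated groups. Finally, the rules search over exponentially many subsamples. We do not know which part of the range can be reached in polynomial time.

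## Appendix

Write $\|v\|_A=(v^tAv)^{1/2}$. The letters $c,C,\Delta_0$ denote positive constants that may change from line to line. They do not depend on $n$, $H$, $\Delta$ or the contamination. We take $n$ large throughout. Upper bounds need only be proved for $\Delta\ge\Delta_0$, since $C$ can be enlarged. A *Gaussian matrix* has independent standard normal entries.

**Lemma 1** *Let $\gamma<\beta<1$. There is an $r=r(\gamma,\beta)>0$ such that the following event $\mathcal A$ has probability at least $1-2e^{-n/2}$:*

$$
\frac1n\sum_i(X_i-\mu_{y_i})(X_i-\mu_{y_i})^t\preceq9\Sigma,
$$

*and, computed from the clean sample, $r^2\Sigma\preceq W(U)\preceq9\Sigma$ for all $U$ with $|U|\ge\beta n$.*

**Proof:** We may take $\Sigma=I_p$. An $n\times p$ Gaussian matrix has operator norm above $\sqrt n+\sqrt p+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). So the first inequality fails with probability at most $e^{-n/2}$. When it holds, $W(U)\preceq9I_p$ and $v\mapsto\|v\|_{W(U)}$ is 3-Lipschitz, for every $U$.

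For $r<1$, take an $r$-net of the unit sphere with at most $(3/r)^p$ points. If $\|v\|_{W(U)}<r$ for some unit vector, then $\|v\|_{W(U)}\le4r$ for some point of the net.

For fixed $v$ and $U$, the variable $n\|v\|_{W(U)}^2$ is chi-squared with at least $\nu=\lceil\beta n\rceil-g$ degrees of freedom. Also $P(\chi^2_\nu\le x)\le(ex/\nu)^{\nu/2}$. The union bound over $U$ and the net gives

$$
2^n(3/r)^p(16er^2n/\nu)^{\nu/2}\le C^n\,r^{(\beta-\gamma)n/2},
$$

where $C$ does not depend on $r$. This is at most $e^{-n}$ for small $r$. □

For a set $S$ and $j\ne l$, put

$$
a_{jl}=v_{jl}(S)^t(\mu_j-T_j(S)),\qquad s_{jl}=\|v_{jl}(S)\|_\Sigma .
$$

For a new $X$ from group $j$, the variable $v_{jl}^t(X-T_j)$ is $N(a_{jl},s_{jl}^2)$. Call $S$ *accurate*, with constant $c_0$, if

$$
D_{jl}\ge c_0\Delta\,(1+|a_{jl}|+s_{jl})\qquad\text{for all }j\ne l. \tag{A.1}
$$

**Lemma 2** *Suppose that $\mathcal A$ holds. Let $S$ contain at least $\kappa n$ untouched observations of each group, where $\kappa>0$, and put $K=3/\sqrt\kappa$. Then for all $v$ and $j$,*

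$$
|v^t(T_j(S)-\mu_j)|\le K(\|v\|_{W(S)}+\|v\|_\Sigma). \tag{A.2}
$$

*If also $b\Sigma\preceq W(S)\preceq B\Sigma$ with $b>0$, then $S$ is accurate for $\Delta\ge\Delta_0$, where $c_0$ and $\Delta_0$ depend only on $\kappa,b,B$.*

**Proof:** Let $\bar X$ be the average of the untouched observations in $S\cap I_j$. By the Cauchy–Schwarz inequality,

$$
|v^t(\bar X-T_j(S))|\le\kappa^{-1/2}\|v\|_{W(S)},\qquad|v^t(\bar X-\mu_j)|\le3\kappa^{-1/2}\|v\|_\Sigma .
$$

This gives (A.2). Under the extra assumption, (A.2) implies $\|T_j-\mu_j\|_{\Sigma^{-1}}\le K'=K(1+\sqrt B)$. Hence $D_{jl}\ge(\Delta-2K')/\sqrt B$. Since $\|v_{jl}\|_{W(S)}=1$, we also have $s_{jl}\le b^{-1/2}$ and $|a_{jl}|\le K(1+b^{-1/2})$. □

**Lemma 3** *Fix the training sample.*

*(a) Fisher's rule based on an accurate set has error rate at most $Ce^{-c\Delta^2}$.*

*(b) Suppose that every set in $\mathcal L$ has non-singular $W(S)$ and satisfies (A.2) with $K\ge1$, and that one of them is accurate. Then the classifier (3.3) has error rate at most $C|\mathcal L|/\Delta$.*

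**Proof:** Let $X$ come from group $y$. For the accurate set and $l\ne y$, write $v_{yl}^t(X-T_y)=a_{yl}+s_{yl}\xi_l$, with $\xi_l$ standard normal.

(a) Fisher's rule can prefer $l$ to $y$ only if

$$
a_{yl}+s_{yl}\xi_l\le-D_{yl}/2+\log(n_l/n_y)/D_{yl}.
$$

For $\Delta\ge\Delta_0$, condition (A.1) bounds both $|a_{yl}|$ and the last term by $D_{yl}/8$. The inequality then implies $\xi_l\le-c_0\Delta/4$. Summing over $l$ proves (a).

(b) Put $Q_l=\min_{S\in\mathcal L}\min_{j\ne l}q_{jl}(X;S)$. Using the accurate set and $j=y$ gives

$$
Q_l\le\frac{1+|\xi_l|}{c_0\Delta}\qquad(l\ne y). \tag{A.3}
$$

We next bound $Q_y$ from below. Take any $S\in\mathcal L$ and $j\ne y$ with $D_{jy}(S)>0$. Put $v=v_{jy}(S)$, $s=\|v\|_\Sigma$ and $\zeta=v^t(X-\mu_y)/s$. Then $\zeta$ is standard normal, and

$$
V:=v^t(X-T_j(S))=s(\zeta-z)
$$

for a number $z$ not depending on $X$. By (A.2),

$$
D_{jy}=v^t(T_j-T_y)=-V+s\zeta+v^t(\mu_y-T_y)\le K(1+|V|)+Ks(1+|\zeta|).
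$$

Dividing by $1+|V|$ gives

$$
\frac1{q_{jy}(X;S)}\le K\Big(1+\frac{1+|\zeta|}{|\zeta-z|}\Big). \tag{A.4}
$$

A misclassification requires $Q_y\le Q_l$ for some $l\ne y$. The pair $(\zeta,\xi_l)$ is jointly normal, so $1+|\xi_l|\le(1+|\zeta|)(1+|\xi'|)$ for a standard normal $\xi'$ independent of $\zeta$. By (A.3) and (A.4), a misclassification therefore implies, for one of at most $g^2|\mathcal L|$ triples $(S,j,l)$,

$$
\frac{c_0\Delta}{K}\le(1+|\xi'|)\,\Psi,\qquad\text{where }\ \Psi=(1+|\zeta|)^2\Big(1+\frac1{|\zeta-z|}\Big).
$$

For $x>0$, Markov's inequality and a split according to $i\le|\zeta|<i+1$ give

$$
\begin{aligned}
P(\Psi\ge x)&\le P\{2(1+|\zeta|)^2\ge x\}+P\{|\zeta-z|\le2(1+|\zeta|)^2/x\}\\
&\le\frac8x+\frac4x\sum_{i\ge0}(i+2)^2\phi(i).
\end{aligned}
$$

This is at most $C/x$, uniformly in $z$. Conditioning on $\xi'$ bounds the probability for each triple by $CK\,E(1+|\xi'|)/(c_0\Delta)$. □

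**Proof of Proposition 1:** Let $L=|\mathcal L|$, and let $m_i$ be the number of listed sets containing $i$. The counting argument behind the Johnson bound gives

$$
L^2(1-\varepsilon)^2n\le\frac1n\Big(\sum_im_i\Big)^2\le\sum_im_i^2=\sum_{S,S'\in\mathcal L}|S\cap S'|\le Ln+L^2\beta n .
$$

This proves the bound on $L$. Two stable sets share at least $(1-2\varepsilon)n$ indices, so $L\le1$ if $\beta\le1-2\varepsilon$.

Take $r$ from Lemma 1, put $\rho=r^2/9$, and suppose that $\mathcal A$ holds. The set $S^*$ of untouched indices is then stable. Since the list cannot be extended, some $S^\circ\in\mathcal L$ has an intersection $U=S^\circ\cap S^*$ of size at least $\beta n$. By Lemma 1 and the stability of $S^\circ$,

$$
r^2\Sigma\preceq W(U)\preceq W(S^\circ)\preceq W(U)/\rho\preceq(9/\rho)\Sigma .
$$

Every stable set contains at least $(1-2\varepsilon)n_j$ untouched observations of group $j$. So Lemma 2 applies with $\kappa=(1-2\varepsilon)\pi_g/2$. All listed sets satisfy (A.2), and $S^\circ$ is accurate. Lemma 3 now gives (a) and (b).

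If nothing is replaced, the full sample is stable and is listed first. It meets every stable set in at least $(1-\varepsilon)n\ge\beta n$ indices, so no other set is added. This proves (c). □

For the lower bounds we use Marton's inequality (Marton 1986; Boucheron, Lugosi and Massart 2013, Theorem 8.2). Let $P_0$ be a product distribution of $h$ random vectors and $P$ another distribution on the same space. Then there is a coupling of $P$ and $P_0$ in which the expected number of unequal vectors is at most $\{h\,\mathrm{KL}(P\|P_0)/2\}^{1/2}$. Here KL is the Kullback–Leibler divergence.

**Lemma 4** *Let $w\in\mathbb R^h$ be fixed and $d\ge h+3$. Let $G$ be an $h\times(d-1)$ Gaussian matrix and $O$ an independent uniform orthogonal $d\times d$ matrix. Then $(w,G)O$ can be coupled with an $h\times d$ Gaussian matrix so that the expected number of unequal rows is at most*

$$
\Big\{\frac h{2(d-h-2)}\Big\}^{1/2}\big(\sqrt h+\|w\|^2\big).
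$$

**Proof:** We bound the divergence between the two laws. A fixed rotation from the left does not change it, so we may take $w=(0,\dots,0,\sqrt A)^t$ with $A=\|w\|^2$.

Both laws are invariant under rotations from the right. A matrix $M$ with either law is therefore the product of the lower triangular Cholesky factor of $MM^t$ and an independent uniform matrix with orthonormal rows. It suffices to compare the Cholesky factors.

By Bartlett's decomposition, the factor of the Gaussian matrix has independent entries. They are standard normal below the diagonal, and the $i$th squared diagonal entry is $\chi^2_{d-i+1}$. For the other matrix, $MM^t=GG^t+ww^t$. The same description holds with $\chi^2_{d-i}$, except that $A$ is added to the last squared diagonal entry.

Let $f_m$ be the $\chi_m^2$ density, with $m\ge3$. Then

$$
\log\frac{f_m(x)}{f_{m+1}(x+A)}=\log\frac{\sqrt2\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}-\frac12\log x-\frac{m-1}2\log\Big(1+\frac Ax\Big)+\frac A2 .
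$$

The first term is $\log E\chi_m\le\frac12\log m$. For $x\sim\chi^2_m$, Jensen's inequality gives

$$
E(-\log x)\le-\log(m-2),\qquad E\log\Big(1+\frac Ax\Big)\ge\log\Big(1+\frac Am\Big)\ge\frac Am-\frac{A^2}{2m^2}.
$$

Hence

$$
\mathrm{KL}(\chi_m^2+A\,\|\,\chi_{m+1}^2)\le\frac1{m-2}+\frac A{2m}+\frac{A^2}{4m}\le\frac{(1+A)^2}{m-2}.
$$

Apply this to the last diagonal entry, and with $A=0$ to the other $h-1$. The total divergence is at most

$$
\frac{h-1+(1+A)^2}{d-h-2}\le\frac{(\sqrt h+A)^2}{d-h-2}.
$$

Marton's inequality, applied to the rows of the original matrices, completes the proof. □

**Proof of Proposition 2:** Let $F$ be an $n\times p$ matrix with independent entries, where

$$
F_{ik}\sim N(y_i\sigma\Delta,\sigma^2)\ \text{ if }k\le L\text{ and }i\in S_k,\qquad F_{ik}\sim N(0,1)\ \text{ otherwise}.
$$

Call the entries of the first kind *planted*. In any one column, their expected sum of squares is at most $2n(g\sigma\Delta)^2$. Let $u_1,\dots,u_p$ be a uniform orthonormal basis, independent of $F$, and put $Z_i=\sum_kF_{ik}u_k$.

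We construct $X^{(1)}$; the other samples are obtained in the same way. Let $B=B(u_1)$ be a $p\times(p-1)$ matrix whose columns form an orthonormal basis of $u_1^\perp$. Let $F'$ consist of the rows $S_1$ and the columns $2,\dots,p$ of $F$. For $i\in S_1$,

$$
Z_i=F_{i1}u_1+BM_i,
$$

where the $M_i^t$ are the rows of $M=F'O$, and $O$ is uniform orthogonal and independent of $(F,u_1)$. In particular $M$ is independent of $u_1$ and of the first column of $F$.

The matrix $F'$ has $L-1$ columns with planted entries, located in the rows $S_1\cap S_k$. We remove these plantings one at a time. For $0\le m\le L-1$, let $F^{[m]}$ have the distribution of $F'$ in its first $m$ columns and be Gaussian elsewhere. Then $F^{[0]}O$ is Gaussian, and $F^{[L-1]}O$ has the law of $M$.

Fix $m\ge1$. The law of $F^{[m]}O$ is unchanged if the last $d=p-m$ columns of $F^{[m]}$ are first multiplied by an independent uniform orthogonal matrix. This block of columns is independent of the preceding ones. It has planted entries only in its first column, in $h=|S_1\cap S_{m+1}|$ rows. After the rotation, its other rows are still Gaussian and independent of these $h$ rows.

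Condition on the planted entries of the block and apply Lemma 4 to the $h$ rows; if $h=0$ there is nothing to do. By (4.2), $d-h-2\ge\tau n$. The rotated block can thus be coupled with a Gaussian block so that the expected number of unequal rows is at most

$$
e_n=\tau^{-1/2}\{\sqrt n+2n(g\sigma\Delta)^2\}.
$$

Equal rows remain equal after we attach the same first $m-1$ columns and multiply by the same $O$. So $F^{[m]}O$ and $F^{[m-1]}O$ have a coupling with at most $e_n$ unequal rows on average.

Gluing these couplings gives a Gaussian matrix $M'$ that differs from $M$ in at most $Le_n$ rows on average. We take $(M,M')$ independent of $u_1$ and of the first column of $F$. Put $X_i^{(1)}=F_{i1}u_1+BM_i'$ for $i\in S_1$, and draw the remaining $X_i^{(1)}$ independently from their groups under $H_{u_1}$. This proves (a).

By (4.2), the event $G_1$ holds if $M$ and $M'$ differ in at most $\tau n$ rows. Markov's inequality gives $P(G_1^c)\le Le_n/(\tau n)\le\delta$. Finally, all samples are placed on one space by drawing each $X^{(k)}$ from its conditional law given $(Z,u_k)$. □

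**Proof of Theorem 1:** The upper bounds in (i) and (ii) follow from Proposition 1, with $\beta<1-2\varepsilon$ in case (i). For the lower bound in (i), take a model in which groups 1 and 2 are at distance exactly $\Delta$. Their two misclassification probabilities add up to at least $2\Phi(-\Delta/2)$ for any classifier.

*Reduction to Proposition 2.* For each $k$, consider the following adversary. Given the model $H_{u_k}$ and the clean sample $X^{(k)}$, it draws $Z$ from its conditional law. It submits $Z$ if $G_k$ holds, and otherwise leaves the sample unchanged. This satisfies **(R)**. A supremum is at least an average, so the worst-case expected error of any rule is at least

$$
\frac1L\sum_{k=1}^LE\big[1_{G_k}\,\mathrm{ER}(\psi_Z,H_{u_k})\big]. \tag{A.5}
$$

*Lower bound in (ii).* Choose $0<\varepsilon'<\varepsilon$ with $1-2\varepsilon'<\gamma$. Take $S_1,S_2$ with disjoint complements, each complement containing $\lfloor\varepsilon'n_j\rfloor$ indices of group $j$. Then (4.2) holds with $L=2$ and a fixed $\tau>0$. Put $\sigma=\alpha/(g\Delta)$, where the constant $\alpha\le1$ is so small that $\delta\le1/4$ for large $n$. Thus $P(G_1\cap G_2)\ge1/2$.

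Compare group 1 under $H_{u_1}$ with group 2 under $H_{u_2}$. These two laws differ only in the coordinates $x_1=u_1^tx$ and $x_2=u_2^tx$. On the square

$$
|x_1-\sigma\Delta|\le\sigma,\qquad|x_2-2\sigma\Delta|\le\sigma,
$$

both bivariate densities are at least $\phi(1)\phi(2)/\sigma$. Every classifier therefore satisfies

$$
\mathrm{ER}(\psi,H_{u_1})+\mathrm{ER}(\psi,H_{u_2})\ge4\pi_2\phi(1)\phi(2)\sigma .
$$

By (A.5), $R_n(\Delta)\ge\pi_2\phi(1)\phi(2)\alpha/(g\Delta)$.

*Part (iii).* Choose $0<\varepsilon'<\varepsilon$ with $(1-\varepsilon')^2<\gamma$, and let $2\le L\le\sqrt n$. Put each index in each $S_k$ independently with probability $1-\varepsilon'$. By Hoeffding's inequality and a union bound, some outcome satisfies (4.2) with a fixed $\tau>0$. We fix these sets.

Let $\lambda_j$ be the density of $N(j\sigma\Delta,\sigma^2)$ with respect to $N(0,1)$. Under $H_{u_k}$, group $j$ has density $\lambda_j(u_k^tx)$ with respect to $N_p(0,I_p)$. For $x\sim N_p(0,I_p)$, these $L$ variables are independent, with mean one and second moment

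$$
\frac{\exp\{(j\sigma\Delta)^2/(2-\sigma^2)\}}{\sigma\sqrt{2-\sigma^2}}\le\frac e\sigma .
$$

The average over $k$ of the laws of group $j$ is thus within total variation distance $\frac12\{e/(\sigma L)\}^{1/2}\le(\sigma L)^{-1/2}$ of $N_p(0,I_p)$. If all groups have the same law, no classifier is correct with probability above $\pi_1$. So (A.5) gives

$$
R_n(\Delta)\ge1-\pi_1-(\sigma L)^{-1/2}-\delta. \tag{A.6}
$$

Take $\sigma=\Delta_n^{-1}n^{-1/4}$ and $L=\lceil\Delta_n^{1/2}n^{3/8}\rceil$. Since $\Delta_n=o(n^{1/4})$, we have $\sigma L\to\infty$ and $L=o(\sqrt n)$. By (4.3), $\delta=O(L/\sqrt n)\to0$. □

**Proof of Theorem 2:** If $\gamma<1-2\varepsilon$, choose $\beta$ between these two values. Then $|\mathcal L|\le1$, so the list rule is linear and Proposition 1 applies.

Let $\gamma>1-2\varepsilon$. Use the two sets from the proof of Theorem 1(ii), now with $\sigma=\Delta_n^{-1}n^{-1/4}$. Then $\delta\to0$. Consider a linear classifier, and let $w^tx+w_0$ be the difference between its scores for groups 1 and 2.

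If $w=0$, one of these two labels is never chosen, and the error rate is at least $\pi_2$ under both models. Otherwise suppose, by symmetry, that $|w^tu_1|\le|w^tu_2|$. Under $H_{u_1}$, the means of $w^tX$ in the two groups differ by $\sigma\Delta_n|w^tu_1|$. Its variance is positive and at least $(w^tu_2)^2\ge(w^tu_1)^2$. The two laws of $w^tX$ are therefore within total variation distance $\sigma\Delta_n=n^{-1/4}$.

Label 1 requires $w^tX+w_0\ge0$, and label 2 requires the reverse inequality. Hence the two misclassification probabilities add up to at least $1-n^{-1/4}$. In all cases,

$$
\mathrm{ER}(\psi,H_{u_1})+\mathrm{ER}(\psi,H_{u_2})\ge\pi_2(1-n^{-1/4}).
$$

By (A.5), $R_n^{\rm lin}(\Delta_n)\ge\frac12\pi_2(1-n^{-1/4})(1-2\delta)$. □

**Proof of Theorem 3:** The lower bound $2\pi_2\Phi(-\Delta/2)$ holds as before.

*The case $\gamma<1-\varepsilon$.* Condition on the positions and values of the outliers. By **(I)**, this leaves the law of the clean sample unchanged. Choose $\tau\in(0,1)$ and $\beta$ with $\gamma<\beta<(1-\tau)(1-\varepsilon)$. Put each index in a validation set $J$ independently with probability $\tau$, and write $J_j=J\cap I_j$.

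A *candidate* is a set $S$ that is disjoint from $J$, meets every group, and has non-singular $W(S)$ and distinct group averages. We use Fisher's rule based on a candidate that minimises

$$
\Lambda(S)=\max_{j\ne l}\ \operatorname*{med}_{i\in J_j}\ q_{jl}(Z_i;S).
$$

The median is the $\lceil|J_j|/2\rceil$th smallest value. If this prescription is undefined, we choose group 1.

Let $S^*$ consist of the untouched indices outside $J$. For some $\kappa>0$, the following holds with probability tending to one: $|S^*|\ge\beta n$, the set $S^*$ has at least $\kappa n$ members in each group, and each $J_j$ contains at most $|J_j|/2-\kappa n$ outliers. Fix such a split.

Condition also on the observations outside $J$. For a candidate $S$ and $j\ne l$, the variables $V_i=v_{jl}^t(Z_i-T_j)$, for untouched $i\in J_j$, are independent $N(a,s^2)$, with $a=a_{jl}$ and $s=s_{jl}$. For $\eta\le1/4$,

$$
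P\{|V_i|\le\eta(|a|+s)\}\le C\eta .
$$

Indeed, on this interval the density is at most $1/s$ if $|a|\le s$. Otherwise it is at most $\phi(a/(2s))/s\le C/|a|$.

For the median of $|v_{jl}^t(Z_i-T_j)|$ over $J_j$ to be at most $\eta(|a|+s)$, at least $\kappa n$ untouched observations must fall in this interval. The probability that this happens for some candidate and some pair is at most $g^24^n(C\eta)^{\kappa n}$, for $\eta$ small. Fix $\eta$ so that this tends to zero. Outside that event, every candidate satisfies

$$
\frac{1+\eta(|a_{jl}|+s_{jl})}{D_{jl}}\le\Lambda(S)\qquad\text{for all }j\ne l. \tag{A.7}
$$

On $\mathcal A$, Lemmas 1 and 2 show that $S^*$ is accurate. For this set, the variables $(V_i-a)/s$ are independent standard normal. With probability tending to one, fewer than $\kappa n$ of them exceed a suitable constant in absolute value, for each pair $j\ne l$. Then $\Lambda(S^*)\le C/\Delta$.

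The selected candidate also has $\Lambda\le C/\Delta$, so it is accurate by (A.7). Lemma 3(a) gives the upper bound. All the probability bounds are uniform in $H$ and in the outliers.

*The case $\gamma>1-\varepsilon$.* Replace $\lfloor\varepsilon n_j\rfloor$ fixed observations of each group by zero. For large $n$, fewer than $p-1$ clean observations remain. In group $j$ let $X=(X',X'')$, where

$$
X'\sim N_{p-1}(0,I_{p-1}),\qquad X''=\theta^tX'+j\Delta+\xi,
$$

and $\xi$ is an independent standard normal variable. For each $\theta$ this model belongs to $\mathcal M(\Delta)$.

Give $\theta$ the prior $N_{p-1}(0,\omega^2I_{p-1})$. Condition on the training data and on the projection of $\theta$ onto the span of the remaining vectors $X_i'$. The orthogonal part of $\theta$ still has its prior distribution. For a new observation, this part adds to $X''$ an independent normal term of variance $\omega^2\|X'_\perp\|^2$. Here $X'_\perp$ is the component of $X'$ orthogonal to that span, and it is non-zero almost surely.

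By dominated convergence, the total variation distances between the $g$ predictive laws tend to zero as $\omega\to\infty$. The Bayes error therefore tends to $1-\pi_1$, and so $R_n^{\rm ind}(\Delta)=1-\pi_1$. □
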